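# Beyond Proportional Dimensions: A Width Criterion for Gaussian Universality in Structured Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when penalized least squares behaves under a non-Gaussian design exactly as it does under a Gaussian one, with no restriction on the dimension $p$. For independent isotropic rows with bounded fourth moments, we give a necessary and sufficient condition. The optimal value matches its Gaussian counterpart for every bounded constraint set and every penalty, convex or not, if and only if sets of vanishing radius fit pure noise exactly as well as their Gaussian width predicts. We verify this condition whenever $n/\log p\to\infty$, for designs with independent sub-exponential entries and for rows satisfying a Poincaré inequality, which include all log-concave rows. This range of $n$ is optimal. As consequences, the restricted eigenvalue of every set has its Gaussian value, Gordon's bound holds with its sharp constant, and norm-regularized estimators obey the Gaussian error formula.

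## 1 Introduction

Our setting is the linear model
$$y=X\theta^*+\omega, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ has independent isotropic rows and $p$ may be far larger than $n$. A structured $\theta^*$ is commonly estimated, for a suitable norm $R$, by
$$\hat\theta\in\operatorname*{argmin}_{\theta}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda_nR(\theta). \tag{2}$$
For Gaussian $X$, the theory of (2) is exact. Gordon's theorem [10] bounds the restricted eigenvalue (RE) of a set $A$ through its Gaussian width $w(A)$. Widths also locate the recovery threshold [2], and the Gaussian min–max theorem gives the estimation error [20].

Sivakumar, Banerjee and Ravikumar [18] asked how much of the Gaussian theory survives under sub-exponential tails. They replaced $w$ by the exponential width $w_e$ and proved $w_e\le C\sqrt{\log p}\,w$, which costs a factor $\log p$ in sample size. They removed this factor from the RE condition for the Lasso and group Lasso, and left general norms open. Their noiseless experiments suggest more, since the Gaussian and sub-exponential recovery curves coincide.

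Later work falls into two groups. The first allows $p\gg n$ and gives recovery bounds up to constants. For log-concave rows, Brazitikos [6], following the width comparison of Eldan and Lehec [8], shows that sums of order $\log p$ rows have nearly Gaussian widths, and deduces the optimal order for the diameter of kernel sections. Fu et al. [9] show that small-ball assumptions alone do not give the Gaussian RE sample size.

The second group proves exact universality, essentially for $p$ comparable to $n$. Oymak and Tropp [16] treat independent entries, with errors polynomial in $p$, and their two-sided result needs convexity. Montanari and Saeed [15] assume that all feasible directions have Gaussian marginals, and Han and Shen [12] use delocalization. Zhang et al. [21] treat convex problems under a Poincaré inequality.

In this paper we characterize exact universality in every dimension. The criterion involves only the null model $\theta^*=0$ and constraint sets that shrink to a point, yet it governs all signals, all bounded sets and all penalties. We verify it for the main families considered in [18] throughout the range $p=e^{o(n)}$. To our knowledge, the resulting universality theorem is new even for matrices of independent signs.

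Section 2 states the results. Section 3 verifies the criterion for sub-exponential designs, and Section 4 shows that it implies universality. Section 5 derives recovery bounds, Section 6 gives examples that delimit them, and Section 7 concludes.

## 2 Background and Preliminaries

### 2.1 Problem setup

**Asymptotics:** All objects, including $n$, are sequences indexed by $p\to\infty$, and we pass to subsequences freely. A statement valid for all sequences therefore holds uniformly. We write $a\gg b$ if $a/b\to\infty$, and w.h.p. for probability tending to one. An event concerning $n$ rows is *overwhelming* if, for every fixed $L$, it eventually fails with probability at most $e^{-Ln}$. Constants $c,C$ may change between lines.

**Designs:** A design is a centered isotropic vector $x\in\mathbb R^p$ with $\sup_{\|u\|_2=1}E\langle x,u\rangle^4=O(1)$. The rows $x_i$ of $X$ are independent copies of $x$. The matrix $G$ and the vector $g$ are standard Gaussian and independent of $X$.

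**Widths:** For a nonempty bounded set $T$, put
$$h_T(y)=\sup_{u\in T}\langle y,u\rangle,\qquad w(T)=Eh_T(g),\qquad \operatorname{rad}T=\sup_{u\in T}\|u\|_2 .$$
By approximation, we take $T$ finite or compact when convenient. Deleting points one at a time *thins* a finite set to any smaller width, up to an error of at most its diameter.

**Residuals:** For $z\in\mathbb R^n$, let $[z]=\|z\|_2/\sqrt n$. With $\ell_M(s)=\min(s^2,M^2)$, let $[z]_M^2=n^{-1}\sum_i\ell_M(z_i)$. Both satisfy the triangle inequality. For any penalty $\rho:T\to\mathbb R$ that is bounded below, define
$$d_X(\omega,T)=\inf_{u\in T}[\omega-Xu],\qquad V_X=\inf_{u\in T}\big\{[\omega-Xu]^2+\rho(u)\big\}.$$
Here $u$ stands for $\theta-\theta^*$. Define $d_X^M$ and $V_X^M$ in the same way with $[\cdot]_M$.

**Lemma 1** *Let $\zeta_1,\dots,\zeta_n$ be independent processes on a finite set $T$, with $n^{-1}\sum_i\sup_uE\zeta_i(u)^4\le B$. Let $V=\min_u\{[\zeta(u)]^2+\rho(u)\}$, and let $V^M$ be its truncated version. Then $V^M\le V$, and*
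$$E(V-V^M)\le B/M^2,\qquad P(|V^M-EV^M|>t)\le2e^{-2nt^2/M^4}.$$
*In particular, $E|V-EV|\to0$ if $B=O(1)$ and $n\to\infty$.*

*Proof:* Truncate one term at a time. Let $H$ be $n\rho$ plus the other terms, with minimizer $u^0$, and let $a=\min(H+\zeta_i^2)$. Then $\min(H+\ell_M(\zeta_i))=\min(a,H(u^0)+M^2)$, while $a\le H(u^0)+\zeta_i(u^0)^2$. The change is therefore at most $\zeta_i(u^0)^4/M^2$, and $u^0$ is independent of $\zeta_i$. The tail bound is the bounded differences inequality. ∎

### 2.2 Contributions

**Theorem 1** *Let $x$ be a design and $N=N_p\ge1$. The following are equivalent.*

**(U)** *Whenever $n\gg N$, $\operatorname{rad}T=O(1)$ and $\sum_i\omega_i^4=O(n)$, we have for every penalty $\rho$*
$$E\,|V_X-EV_G|\to0 .$$

**(W)** *Whenever $n\gg N$, $\operatorname{rad}T\to0$ and $\|\omega\|_\infty=O(1)$, we have*
$$d_X(\omega,T)=\Big([\omega]-\frac{w(T)}{\sqrt n}\Big)_++o_P(1).$$

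The noise is deterministic here. Noise independent of $X$ is covered by conditioning.

**Theorem 2** *Properties (W) and (U) hold with $N=\log p$ if, for a fixed $K$, either*

**(P)** *$\operatorname{Var}f(x)\le K^2E\|\nabla f(x)\|_2^2$ for all locally Lipschitz $f$, or*

**(I)** *the coordinates of $x$ are independent and $Ee^{|\langle x,e_j\rangle|/K}\le2$ for every $j$.*

Every isotropic log-concave vector satisfies (P) with an absolute constant, by the recent proofs of the Kannan–Lovász–Simonovits conjecture [3, 5]. We use that theorem nowhere else.

The implication from (W) to (U) has three steps. First, (W) improves itself to a Dvoretzky–Milman theorem with overwhelming probability. Second, this forces every non-Gaussian direction of $x$ to correlate with one of $e^{O(N)}$ fixed vectors. Third, generic chaining splits a general set into parts to which these two facts apply.

## 3 Relationship between Gaussian and Empirical Widths

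The following two-sided counterpart of the width comparison in [18] is the main input to Theorem 2. For log-concave rows, estimates of this kind follow from [6]. We need the larger class (P).

**Theorem 3** *Under (P), for $p\ge2$, every bounded $T$ and every $v\in[-1,1]^n$,*
$$\big|Eh_T(X^\top v)-\|v\|_2\,w(T)\big|\le CK^3\,w(T)\sqrt{\log p}\ \log\Big(2+\frac{\|v\|_2^2}{\log p}\Big).$$

### 3.1 Cumulants

Let $\Lambda(z)=\log Ee^{\langle z,x\rangle}$ and $\kappa_r=\nabla^r\Lambda(0)$. Note that $K\ge1$ by isotropy. We use Appell polynomials, as in [3].

**Lemma 2** *Assume (P).*

*(a) For $a,b\ge1$ with $a+b=r$, the tensor $\kappa_r$, viewed as a $p^a\times p^b$ matrix, has operator norm at most $(r-1)!K^r$.*

*(b) For smooth $F$ with bounded derivatives,*
$$\Big|E\langle x,e_j\rangle F(x)-\sum_{r=1}^k\frac{\langle\kappa_{r+1}(e_j,\cdot),E\nabla^rF(x)\rangle}{r!}\Big|\le K^{k+1}\big(E\|\nabla^{k+1}F(x)\|_{HS}^2\big)^{1/2}.$$

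*(c) For $r\ge3$ and independent standard Gaussian vectors $g_i$,*
$$E\|\kappa_r(g_1,\dots,g_{r-2},\cdot,\cdot)\|_{op}\le(r-1)!\,(CK)^r\,(2+r^{-1}\log p)^{(r-2)/2}.$$

*Proof:* Define symmetric tensors $A_r(y)$ by $e^{\langle z,y\rangle-\Lambda(z)}=\sum_r\langle A_r(y),z^{\otimes r}\rangle$. For $r\ge1$ and symmetric $S$, we have $EA_r(x)=0$ and $\partial_j\langle A_r,S\rangle=\langle A_{r-1},S(e_j,\cdot)\rangle$. Iterating (P) gives $E\langle A_r,S\rangle^2\le K^{2r}\|S\|_{HS}^2$. Hence the matrix $Q_{a,b}=E[A_a\otimes A_b]$ has norm at most $K^{a+b}$.

(a) Take logarithms in
$$1+\sum_{a,b\ge1}\langle z^{\otimes a},Q_{a,b}\,z'^{\otimes b}\rangle=e^{\Lambda(z+z')-\Lambda(z)-\Lambda(z')}$$
and compare terms of bidegree $(a,b)$. This expresses $\kappa_r/(a!b!)$ through symmetrized tensor products of the $Q$'s. Its norm is thus at most
$$K^r\sum_{k\ge1}\frac1k\binom{a-1}{k-1}\binom{b-1}{k-1}=K^r\frac{(r-1)!}{a!\,b!}.$$

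(b) The function $F-\sum_{r\le k}\langle A_r,E\nabla^rF\rangle$ and its first $k$ derivatives have mean zero. Applying (P) $k+1$ times bounds its $L^2$ norm by the stated right side. Finally, $E[\langle x,e_j\rangle A_r]=\kappa_{r+1}(e_j,\cdot)/r!$, because $E[xe^{\langle z,x\rangle-\Lambda(z)}]=\nabla\Lambda(z)$.

(c) For $q\ge2$, the noncommutative Khintchine inequality [17] bounds the Schatten moment $E\|\sum_j\gamma_jB_j\|_{S_q}^q$ of a Gaussian series by $(C\sqrt q)^q(\|B_{\rm row}\|_{S_q}^q+\|B_{\rm col}\|_{S_q}^q)$. Here $B_{\rm row}$ and $B_{\rm col}$ are the block row and block column formed from the $B_j$.

Iterate it $r-2$ times, as in [11]. This leaves $2^{r-2}$ matrices of the kind in (a). With $\beta=(r-1)!K^r$, each has operator norm at most $\beta$ and squared Hilbert–Schmidt norm at most $p\beta^2$. Each therefore contributes at most $p\beta^q$. Take $q=2+r^{-1}\log p$, so that $p^{1/q}\le e^r$. ∎

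### 3.2 Proof of Theorem 3

Translate $T$ so that $0\in T$. Then $\operatorname{rad}T\le Cw$, where $w=w(T)$. Let $f_\sigma(y)=Eh_T(y+\sigma g)$. Splitting $\sigma g$ into $r-1$ independent parts and integrating by parts in each gives
$$\nabla^rf_\sigma(y)=\Big(\frac{\sqrt{r-1}}\sigma\Big)^{r-1}E\Big[g_1\otimes\dots\otimes g_{r-1}\otimes\nabla h_T\Big(y+\frac{\sigma\sum_ig_i}{\sqrt{r-1}}\Big)\Big]. \tag{3}$$

Set $k=\lceil\log p\rceil+2$ and $\sigma_0=C_0K\sqrt{\log p}$, with $C_0$ large. We have $\nabla h_T\in\operatorname{conv}T$, and $Eh_T(Bg)\le\|B\|_{op}w$ by the Sudakov–Fernique inequality. So (3) and Lemma 2(c) give
$$|\langle\kappa_r,\nabla^rf_\sigma\rangle|\le(r-1)!\,\frac{K^2w}{\sigma}\Big(\frac{\sigma_0}{2\sigma}\Big)^{r-2},\qquad 3\le r\le k+1 .$$
By (3) and Bessel's inequality, $\|\nabla^{k+2}f_\sigma\|_{HS}\le Cw(\sqrt{k+1}/\sigma)^{k+1}$.

Let $|a|\le1$ and $\sigma\ge\sigma_0$. Apply Lemma 2(b) to $\partial_jf_\sigma(y+ax)$ and sum over $j$. The remainder is at most $Ca^2w\sqrt p\,(K\sqrt{k+1}/\sigma)^{k+1}\le Ca^2K^2w/\sigma^2$. Since $\kappa_2=I$,
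$$\big|E\langle x,\nabla f_\sigma(y+ax)\rangle-aE\Delta f_\sigma(y+ax)\big|\le Ca^2K^2w\,\sigma_0/\sigma^2. \tag{4}$$

Put $\sigma_t^2=\sigma_0^2+(1-t)\|v\|_2^2$ and $\varphi(t)=Ef_{\sigma_t}(\sqrt t\,X^\top v)$. Differentiate, and apply (4) to row $i$ with $a=\sqrt t\,v_i$. The Laplacians cancel, leaving
$$|\varphi'(t)|\le CK^2w\,\sigma_0\|v\|_2^2/\sigma_t^2 .$$
Integrate over $[0,1]$. The values $\varphi(1)$ and $\varphi(0)$ are within $\sigma_0w$ of $Eh_T(X^\top v)$ and $\|v\|_2w$ respectively. ∎

### 3.3 Sub-exponential designs satisfy (W)

Let $n\gg\log p$, $\operatorname{rad}T\to0$ and $\|\omega\|_\infty=O(1)$. If $w(T)>\|\omega\|_2$, it suffices to treat a subset whose width just exceeds $\|\omega\|_2$. So assume $w=w(T)=O(\sqrt n)$. Let $\tilde X$ consist of $X$ and $n$ further rows. We first show that
$$\sup_{v\in[-1,1]^{2n}}\big|h_T(\tilde X^\top v)-\|v\|_2w\big|=o_P(n). \tag{5}$$

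**Case (P).** For fixed $v$, Theorem 3 gives the mean up to $o(n)$. The function is $(\operatorname{rad}T)$-Lipschitz in each row, and Lipschitz functions are sub-exponential under (P) [13]. Exposing the rows in turn, a deviation of $\eta n$ has probability at most $2\exp(Cn-c\eta n/(K\operatorname{rad}T))$.

Take a union bound over a grid of mesh $\eta$ that contains the sign vectors. Moving off the grid changes $h_T(\tilde X^\top v)$ by at most $\eta\max_{e\in\{\pm1\}^{2n}}h_T(\tilde X^\top e)=O(\eta n)$. This proves (5).

**Case (I).** Fix $\eta>0$. Clip each coordinate at a large constant, add an independent $N(0,\eta^2)$ variable, and standardize. The resulting vector $x'$ satisfies (P) with a constant depending only on $K$ and $\eta$. Indeed, a law on $[-b,b]$ convolved with $N(0,\eta^2)$ has Poincaré constant at most $\eta^2e^{4b^2/\eta^2}$ [4], and (P) tensorizes.

The coordinates $\xi$ of $x-x'$ are independent and centered, with variance $O(\eta^2)$ and sub-exponential norm $O(1)$. By Cauchy–Schwarz, $Ee^{\lambda\xi}\le e^{C\eta\lambda^2}$ for $|\lambda|\le c$, where $c,C$ depend only on $K$. Symmetrization, contraction [14] and chaining for mixed tails [19, Theorem 1.2.7] give
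$$E\sup_{u\in T}\|(\tilde X-\tilde X')u\|_1\le o(n)+C\sqrt{\eta n}\,\gamma_2(T,d_2)+C\gamma_1(T,d_\infty).$$
Here $\gamma_2(T,d_2)\le Cw$, and $\gamma_1(T,d_\infty)\le Cw_e(T)\le C\sqrt{\log p}\,w$ by [19] and [18, Theorem 1]. The total is $O(\sqrt\eta\,n)+o(n)$, so (5) passes from $x'$ to $x$.

**Conclusion.** The lower bound in (W) follows from (5) and
$$\|\omega\|_2\|\omega-Xu\|_2\ge\|\omega\|_2^2-h_T(X^\top\omega).$$

For the upper bound, extend $\min(1,w/\|\omega\|_2)\,\omega$ by $n$ equal entries to a vector $z$ of norm $w$. Its entries are bounded. Choose $u\in T$ maximizing $\langle z,\tilde Xu\rangle$. For fixed $\alpha>0$ and all sign vectors $e$, (5) gives
$$\alpha\langle e,\tilde Xu\rangle\le w\|z+\alpha e\|_2-w^2+o_P(n)\le\alpha\langle e,z\rangle+\alpha^2n+o_P(n).$$
Thus $\|\tilde Xu-z\|_1=o_P(n)$, and $d_X^M(\omega,T)\le([\omega]-w/\sqrt n)_++o_P(1)$ for every $M$. Lemma 1 removes the truncation. This proves Theorem 2, given Theorem 1. ∎

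For the Gaussian design, $Eh_T(G^\top v)=\|v\|_2w$ exactly. The same proof gives (W) for $G$ with $N=1$. Hence **(U) implies (W)**.

## 4 From Widths to Universality

Throughout this section we assume (W). Everything proved here also applies to $G$.

### 4.1 Sets of vanishing radius

We first show that, after a small perturbation, the cost of adding one observation hardly depends on its row. This is a cavity argument in which extra observations serve as the perturbation.

Fix $B\ge1$, let $k\gg N$, and let $T$ be compact with $\operatorname{rad}T\to0$. Draw $\beta$ uniformly from $[B,2B]$, and then independent $\xi_j$ uniformly from $[-\beta,\beta]$. With independent copies $y_j$ of $x$, put
$$\mathcal P(u)=\sum_{j\le k}(\xi_j-\langle y_j,u\rangle)^2,\qquad \mathcal M(H)=E_{\mathcal P}\min_{T}(H+\mathcal P).$$

**Lemma 3** *Uniformly over continuous $H:T\to\mathbb R$, there is a number $c_H$ such that*
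$$E_x\sup_{|t|\le B}\big|\mathcal M\big(H+(t-\langle x,\cdot\rangle)^2\big)-\mathcal M(H)-c_Ht^2\big|\to0 .$$

*Proof:* Normalize $\min H=0$. For $s\ge0$, put $T_s=\{H\le(k+1)s\}$ and $a_s=w(T_s)/\sqrt{k+1}$. Let
$$\psi_p(b)=\inf_{s\ge0}\{(b-a_s)_+^2+s\}\le b^2 .$$
These functions are uniformly locally Lipschitz, so along a subsequence they converge to a locally Lipschitz $\psi$. Condition on a value of $\beta$ such that $\psi$ is differentiable at $b=\beta/\sqrt3$. Almost every value qualifies.

Append $(x,\xi_{k+1})$ to the perturbation, obtaining a matrix $Y$ and a vector $\xi$ with $[\xi]\to b$ in probability. Let $\hat u$ be the lexicographically first minimizer of $[\xi-Yu]^2+H(u)/(k+1)$, and put $r=\xi-Y\hat u$. Comparison with a minimizer of $H$ shows that the minimum is at most $b^2+o_P(1)$ and that $E[r]^2=O(1)$.

Choose a grid of levels in $[0,b^2+2]$ whose mesh tends to zero slowly. Then (W) holds simultaneously for all its sets $T_s$, with both $\xi$ and $2\xi$ as noise. Let $\hat s$ be $H(\hat u)/(k+1)$ rounded up to the grid.

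By (W), the minimum is at most $\psi(b)+o_P(1)$, and $[r]\ge(b-a_{\hat s})_+-o_P(1)$. Therefore $\hat s$ attains $\psi(b)$ up to $o_P(1)$, and
$$[r]=(b-a_{\hat s})_++o_P(1).$$
Using $\hat s$ in the infimum at $b+h$ gives $\psi(b+h)-\psi(b)\le2[r]h+h^2+o_P(1)$, for either sign of $h$. Hence $2[r]\to\psi'(b)$ in probability.

If $\psi'(b)>0$, then (W) with noise $2\xi$ gives
$$[\xi+r]\ge2b-a_{\hat s}-o_P(1)=[\xi]+[r]-o_P(1).$$
The triangle inequality is nearly tight, so $r$ is nearly parallel to $\xi$. Whether or not $\psi'(b)$ vanishes, we obtain $E[r-c_\beta\xi]\to0$ with $c_\beta=\psi'(b)/(2b)$. The $k+1$ observations are exchangeable, so
$$E|r_{k+1}-c_\beta\xi_{k+1}|\to0. \tag{6}$$

As a function of $t=\xi_{k+1}$, the quantity $\min_T(H+\mathcal P+(t-\langle x,\cdot\rangle)^2)$ is locally Lipschitz, with derivative $2r_{k+1}$ almost everywhere. At $t=0$ it exceeds $\min_T(H+\mathcal P)$ by at most $\langle x,u^0\rangle^2$, where $u^0$ minimizes $H+\mathcal P$. This excess has mean at most $(\operatorname{rad}T)^2$. Integrate in $t$ using (6), and average over $\beta$. ∎

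**Proposition 1** *Let $n\gg N$, $\operatorname{rad}T\to0$ and $w(T)=O(\sqrt n)$. For fixed $M\ge1$ and $\eta>0$, the following events are overwhelming:*

*(a) $[Xu]_M\le w(T)/\sqrt n+\eta$ for all $u\in T$;*

*(b) $d_X^M(z,T)\le\eta$ for all $z$ with $\|z\|_2\le w(T)$.*

*Proof:* Fix $B\ge M$, $\gamma>0$ and $z\in[-B,B]^n$. Put $a=([z]-w(T)/\sqrt n)_+$ and $k=\lceil\gamma n\rceil$. Let $F(X)$ be $\mathcal M$ applied to $u\mapsto\|z-Xu\|_2^2$. For every matrix $X$,
$$0\le F(X)/n-d_X(z,T)^2\le C\gamma B^2 .$$
By (W) and Lemma 1, $EF/n=a^2+O(\gamma B^2)$.

Let $\Phi_i(x_1,\dots,x_i)$ be $F$ averaged over the later rows. By Lemma 3, there is $\epsilon\to0$ such that, for *every* history, the event $|\Phi_i-\Phi_{i-1}|\le\epsilon$ has probability at least $1-\epsilon$ in $x_i$.

Build a matrix $X'$ row by row. Keep $x_i$ if it lies in this event for the history $x_1',\dots,x_{i-1}'$. Otherwise, replace it by a fresh copy conditioned on the event. Then $|F(X')-EF|\le\epsilon n$ always, so
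$$d_{X'}(z,T)^2=a^2+O(\gamma B^2). \tag{7}$$
More than $\gamma n$ rows are replaced with probability at most $2^n\epsilon^{\gamma n}$.

*Part (b).* By (7), the event $d_X^M(z,T)^2\le a^2+C\gamma B^2$ is overwhelming. Take a union bound over a fine grid in $[-B,B]^n$. For general $z$ in the ball, deleting the entries larger than $B$ in absolute value moves $z$ by at most $M[z]/B$ in $[\cdot]_M$. Round the other entries toward zero, so that $a=0$. Choose $B$ large and then $\gamma$ small.

*Part (a).* We may assume that $T$ is convex. Repeat the construction with the convex one-sided loss $(|t|-s\operatorname{sgn}t)_+^2$ in place of $(t-s)^2$, taking $\operatorname{sgn}0=1$.

To compare the two losses in one row, suppose $t\ge0$, and let $u^0$ minimize the sum of all other terms. If $\langle x,u^0\rangle\le t$, the two minima agree, since any $u$ with $\langle x,u\rangle>t$ can be moved toward $u^0$. Otherwise they differ by at most $\langle x,u^0\rangle^2$. Changing the loss in one row thus costs $o(1)$ in $L^1$. So the increment bound, the value of $EF$ and (7) all persist for the one-sided loss.

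Let $u$ minimize the one-sided loss for $X$. Given $X$, each replacement row has density at most 2 with respect to the law of $x$. So, with conditional probability at least $1/2$,
$$\sum_{i\text{ replaced}}\langle x_i',u\rangle^2\le4n(\operatorname{rad}T)^2 .$$
Using $u$ as a competitor in (7), the normalized one-sided minimum for $X$ is at least $a^2-C\gamma B^2$, except with probability $2^{n+1}\epsilon^{\gamma n}$.

Take a union bound over the grid. For any $u\in T$, clip $Xu$ at level $M$ and round toward zero to a grid point $z$. The one-sided loss of $u$ at this $z$ vanishes. Hence $[z]\le w(T)/\sqrt n+C\sqrt\gamma B$, which gives (a). ∎

### 4.2 Non-Gaussian directions are few

**Lemma 4** *Let $U$ be a set of unit vectors with pairwise inner products uniformly $o(1)$, and with $\log|U|\gg N$. Let $\mathcal E$ be an event for $x$ whose probability is bounded below. Suppose that the law of $\langle x,u\rangle$ given $\mathcal E$ converges, uniformly in $u\in U$, to the law of $Z$. Then $Z\sim N(0,1)$.*

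*Proof:* Draw the rows conditionally on $\mathcal E$. This multiplies probabilities by at most $e^{O(n)}$, so Proposition 1 remains valid.

For a constant $\theta>0$, use $n\sim\theta^{-1}\log|U|$ rows. Let $T_k$ consist of the averages of $k$ distinct members of $U$. If $k\to\infty$ and $k\le n$, then
$$\operatorname{rad}T_k\to0,\qquad w(T_k)/\sqrt n\to\sqrt{2\theta}.$$
For the lower bound on the width, split $U$ into $k$ nearly equal parts and apply Sudakov–Fernique to each.

For $t>0$, let $I(t)=\sup_{\lambda\ge0}(\lambda t-\log Ee^{\lambda Z})$. We show that $I(t)=t^2/2$.

*Suppose $I(t)<t^2/2$.* Choose $0<t'<t$ and $I(t)<\theta'<\theta<t'^2/2$. By Cramér's theorem, there are fixed $l$ and $M$ such that
$$P\Big(\sum_{i\le l}Z_i>lt',\ \max_{i\le l}|Z_i|<M\Big)>e^{-\theta'l}.$$
By weak convergence, the same holds for the variables $\langle x_i,u\rangle$. Take $n$ divisible by $l$. The expected number of $u\in U$ for which $Xu$ has entries in $(-M,M)$ and average above $t'$ is at least $|U|e^{-\theta'n}\ge2n$.

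With probability at least $1/|U|=e^{-O(n)}$, there are therefore $n$ such vectors. Their average $\bar u\in T_n$ has $[X\bar u]_M\ge t'>\sqrt{2\theta}$. This contradicts Proposition 1(a).

Thus $I(t)\ge t^2/2$, and the same holds for $-Z$. In particular, $Ee^{Z^2/4}<\infty$.

*Suppose $I(t)>t^2/2$.* Choose $t'>t$ with $t'^2/2<\theta<I(t)$. For each large fixed $k$, Chernoff's bound shows that w.h.p. every $Xu$ with $u\in U$, once clipped at level $k$, has average at most $t$ and norm $[\cdot]$ at most $C$. The constant $C$ does not depend on $k$, and at most a fraction $C^2/k^2$ of the entries are clipped. The statement remains true for some $k\to\infty$ slowly.

For every $\bar u\in T_k$, the vector $X\bar u$ then agrees, outside a fraction $C^2/k$ of its entries, with a vector $q$ that has average at most $t$ and $[q]\le C$. Proposition 1(b) supplies a $\bar u$ for which $[q-t'\mathbf 1]_1\to0$. Since $[q]\le C$, the average of $q$ tends to $t'>t$, a contradiction.

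So $Z$ and $-Z$ both have rate function $t^2/2$, and $\log Ee^{\lambda Z}=\lambda^2/2$. ∎

Nearly orthogonal families can be extracted from any large family.

**Lemma 5** *Fix $d$. Let $\mathcal I$ be a family of $d$-tuples of vectors of norm $O(1)$, with $\log|\mathcal I|\gg r\ge1$. There are a bounded tuple $\tau_0$ and a subfamily of log-cardinality $\gg r$ with the following property. For distinct members $\tau,\tau'$, each component of $\tau-\tau_0$ has inner product $o(1)$ with each component of $\tau_0$ and of $\tau'-\tau_0$.*

*Proof:* View the tuples as points of a ball of radius $L$ about $\tau_0=0$ in $\mathbb R^{dp}$. Choose $b\to0$ with $b^2\log|\mathcal I|\gg r$, and put $q=|\mathcal I|^{-b^2/(2L^2)}$.

Suppose a half-space $\langle\tau-\tau_0,e\rangle>b$, with $e$ a unit vector, contains more than a fraction $q$ of the current family. Restrict to it and replace $\tau_0$ by $\tau_0+be$. The squared radius about $\tau_0$ drops by at least $b^2$. So the process stops within $L^2/b^2$ steps, with at least $|\mathcal I|^{1/2}\ge1/q$ members left.

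Now choose members greedily. The center and each chosen member exclude at most $2d^2$ such half-spaces, so at least $c/q$ members can be chosen. ∎

**Proposition 2** *For fixed $d,L,\epsilon$, there are $\delta,C>0$ and, for large $p$, a set $S$ of at most $e^{CN}$ vectors of norm at most $L$ with the following property. If $a,v_1,\dots,v_d$ have norm at most $L$, and $|\langle v_j,s\rangle|\le\delta$ for all $j$ and all $s\in S\cup\{a\}$, then*
$$\big(\langle x,a+v_j\rangle\big)_{j\le d}\qquad\text{and}\qquad\big(\langle x,a\rangle+\langle g,v_j\rangle\big)_{j\le d}$$
*are within $\epsilon$ in bounded-Lipschitz distance.*

*Proof:* Suppose not, and let $\delta\to0$ and $C\to\infty$ along a subsequence. Repeatedly choose a violating tuple and add its $v_j$ to $S$. This produces a family of violating tuples, of log-cardinality $\gg N$, in which the $v$'s of different tuples are nearly orthogonal.

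Apply Lemma 5, with center $(a_0,v_{01},\dots,v_{0d})$. For two different tuples, $\langle v_j,v_j'\rangle=\|v_{0j}\|_2^2+o(1)$, so $v_{0j}\to0$. Hence the frames $(a-a_0,v_1,\dots,v_d)$ of different tuples are nearly orthogonal to each other. Within each tuple, $\langle a-a_0,v_j\rangle\to0$.

By tightness and pigeonholing, we may assume that the Gram matrices of these frames converge uniformly to some $\Gamma$. Likewise, the laws of
$$\big(\langle x,a_0\rangle,\ \langle x,a-a_0\rangle,\ \langle x,v_1\rangle,\dots,\langle x,v_d\rangle\big)$$
converge uniformly to the law of some $(\zeta,Z_0,\dots,Z_d)$.

Apply Lemma 4 to each nondegenerate fixed linear combination of the frame, normalized. Take $\mathcal E=\{\langle x,a_0\rangle\in J\}$, where $J$ is any continuity interval of $\zeta$ with positive probability. It follows that $(Z_0,\dots,Z_d)$ is $N(0,\Gamma)$ and independent of $\zeta$.

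Since $\Gamma_{0j}=0$ for $j\ge1$, the Gaussian vector $(Z_1,\dots,Z_d)$ is independent of $\zeta+Z_0$. So the tuples are eventually not violating, a contradiction. ∎

### 4.3 Finite sets

We use a form of Lindeberg's replacement method for free energies [7].

**Lemma 6** *Fix $L$, $\epsilon$ and a bounded Lipschitz function $\ell$. There are $d$ and $\epsilon'>0$ with the following property. Let $\log|T|\le Ln$, and let $(\zeta_i)$ and $(\zeta_i')$ be two families of independent processes on $T$. If corresponding $d$-dimensional marginals are within $\epsilon'$ in bounded-Lipschitz distance, then the two values of $E\min_u\{n^{-1}\sum_i\ell(\zeta_i(u))+\rho(u)\}$ differ by at most $\epsilon$.*

*Proof:* Up to an error $L/\beta$, the minimum equals
$$-\frac1{\beta n}\log\sum_u\exp\Big(-\beta\sum_i\ell(\zeta_i(u))-\beta n\rho(u)\Big).$$
Replace one process at a time. The $i$th process enters through $-(\beta n)^{-1}\log\int e^{-\beta\ell(\zeta_i)}d\nu$, where the probability measure $\nu$ is independent of it.

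The integral lies in a fixed compact subset of $(0,\infty)$. On that set, approximate the logarithm by a polynomial of some degree $d$. The expectation of this polynomial is an average of bounded Lipschitz functions of $d$-dimensional marginals. ∎

**Proposition 3** *Let $n\gg N$, $\operatorname{rad}T=O(1)$, $\log|T|=O(n)$ and $\sum_i\omega_i^4=O(n)$. Then:*

*(a) $EV_X-EV_G\to0$ for every penalty;*

*(b) for fixed $M$, $\max_{u\in T}[Xu]_M\le C(\operatorname{rad}T+w(T)/\sqrt n)+o_P(1)$, with $C$ absolute.*

*Proof:* Take $\ell=\pm\ell_M$ and fix $\epsilon$. Lemma 6 gives $d$ and $\epsilon'$, and Proposition 2 then gives $\delta$ and $S$. Decrease $\delta$ so that the conclusion of Proposition 2 also holds for the Gaussian design.

The seminorm $\|v\|_S=\max_{s\in S}|\langle s,v\rangle|$ has $E\|g\|_S=O(\sqrt N)$. The dual Sudakov inequality [14] covers the Euclidean ball of radius $L$ by $\exp(C(L\,E\|g\|_S/\delta)^2)$ sets of $\|\cdot\|_S$-diameter at most $\delta$. This splits $T$ into $e^{O(N)}$ parts.

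In each part, let $a$ be the point of least norm in its convex hull, so that $\langle u-a,a\rangle\ge0$ throughout the part. Split off the class $\mathcal C$ on which $\langle u-a,a\rangle\le\delta$, call $a$ its center, and repeat with the rest. Each repetition raises $\|a\|_2^2$ by at least $2\delta$. We obtain $e^{o(n)}$ classes in total.

Within a class, Proposition 2 applies to the vectors $u-a$. So Lemma 6 lets us replace $Xu$ by
$$Xa+G'(u-a), \tag{8}$$
with $G'$ an independent Gaussian matrix, at cost $\epsilon$ in the expected minimum. By bounded differences and a union bound, the expected minimum over $T$ is within $o(1)$ of the least expected minimum over a class.

For (b), use $\ell=-\ell_M$, $\omega=0$ and $\rho=0$. Bound (8) by Chevet's inequality [14] and Gaussian concentration, and apply bounded differences once more.

For (a), use $\ell=\ell_M$ and remove the truncation by Lemma 1. By rotation invariance of $G'$, the expected minimum over $\mathcal C$ in model (8) is $E\Psi([\omega-Xa])$, where
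$$\Psi(s)=E\min_{u\in\mathcal C}\{[s\mathbf 1-G'(u-a)]^2+\rho(u)\}.$$
Since $\log|T|=O(n)$, expanding the square gives $|\Psi(s)-\Psi(s')|\le|s^2-s'^2|+O(|s-s'|)$. The variable $[\omega-Xa]^2$ has mean $[\omega]^2+\|a\|_2^2$ and variance $O(1/n)$. So, up to a uniform $o(1)$, the value of each class is the same for $X$ and $G$. Let $\epsilon\to0$ and $M\to\infty$. ∎

### 4.4 Proof that (W) implies (U)

Let $n\gg N$, and let $L$ bound both $\operatorname{rad}T$ and $[\omega]$. We first prove that $Ed_X^2-Ed_G^2\to0$. Along a subsequence, $w(T)/\sqrt n$ is either bounded or tends to infinity.

**Step 1: bounded width.** The majorizing measure theorem [19] gives nested partitions of $T$ into at most $2^{2^k}$ cells such that
$$\sum_k2^{k/2}\Delta_k(u)\le L_1\sqrt n\qquad\text{for all }u\in T.$$
Here $L_1$ is a constant and $\Delta_k(u)$ is the diameter of the cell of $u$. Let $\pi_k(u)$ be a representative of that cell.

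Fix $\eta>0$. Choose $M$ so that the truncation error in Lemma 1 is at most $\eta^2/2$. By Proposition 1, for each $L'$ there is $r(L')>0$ with the following property for large $p$. Every set of radius at most $r(L')$ and width at most $CL_1\sqrt n$ satisfies (a) and (b) of that proposition with probability at least $1-e^{-L'n}$, for both $X$ and $G$.

We now pigeonhole over rapidly growing windows of scales, as in the strong regularity lemma [1]. Let $k_0=\lceil\log_2n\rceil$ and $Q=\lceil L_1/\eta\rceil$. Choose $k_0<k_1<\dots<k_Q$, with $k_j-k_0$ independent of $p$, such that
$$L_1\,2^{-(k_{j+1}-k_0)/2}\le r\big(2^{k_j-k_0+2}\big).$$
For each $u$, choose $j=j(u)<Q$ with $\sum_{k_j\le k<k_{j+1}}2^{k/2}\Delta_k(u)\le\eta\sqrt n$, and write
$$u=\pi_{k_j}(u)+\big(\pi_{k_{j+1}}(u)-\pi_{k_j}(u)\big)+\big(u-\pi_{k_{j+1}}(u)\big).$$

The middle terms form a set of cardinality $e^{O(n)}$ and radius at most $\eta$. By the chaining upper bound, its width is at most $C\eta\sqrt n$. By Proposition 3(b), w.h.p. the images of all middle terms have $[\cdot]_M\le C\eta$.

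Group the last terms according to $c=(j,\pi_{k_j}(u))$. Call the group $R_c$, call its base point $\pi_c$, and put $s_c=w(R_c)/\sqrt n$. Each $R_c$ has radius at most $r(2^{k_j-k_0+2})$ and, by chaining, width at most $CL_1\sqrt n$. For each $j$ there are at most $\exp(2^{k_j-k_0+1}n)$ groups. So w.h.p. the conclusions of Proposition 1 hold for all groups at once. The triangle inequality gives
$$\min_c\big([\omega-X\pi_c]_M-s_c\big)_+-C\eta\ \le\ d_X^M\ \le\ \min_c\big([\omega-X\pi_c]-s_c\big)_++C\eta, \tag{9}$$
and the same bounds hold for $G$.

Put $t=(Ed_X^2)^{1/2}$. By Lemma 1 and (9), w.h.p. some $c$ satisfies $[\omega-X\pi_c]_M\le s_c+t_1$, where $t_1=t+C\eta$. Consider the finite problem
$$\min_c\big\{[\omega-X\pi_c]^2-(s_c+t_1)^2\big\}.$$
Its truncated value is at most zero w.h.p. By Lemma 1 and Proposition 3(a), its value for $G$ is at most $\eta^2$ w.h.p.

Now (9) gives $d_G^M\le t+C\eta$ w.h.p., so $Ed_G^2\le(t+C\eta)^2+\eta^2+o(1)$. Exchange the roles of $X$ and $G$, and let $\eta\to0$.

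**Step 2: large width.** Suppose $w(T)\gg\sqrt n$. We show that $d_X\to0$ in probability, and the same proof applies to $G$. Along a subsequence, one of two cases occurs.

In the first case, $T$ has subsets of diameter $o(1)$ and width at least $3L\sqrt n$. Thin such a subset to width $3L\sqrt n+o(1)$, and subtract one of its points $u_0$. Since $[\omega-Xu_0]\le2L$ w.h.p., Proposition 1(b) and Lemma 1 give the claim.

In the second case, for some fixed $\eta$, every subset of diameter at most $\eta$ has width below $3L\sqrt n$. If $U$ is a maximal $\eta/2$-separated subset, Gaussian concentration gives
$$w(T)\le3L\sqrt n+L\sqrt{2\log|U|}.$$
So $\log|U|\gg n$. For any fixed $L'$, Lemma 5 yields a bounded center $u_0$ and a set $T'\subset U$ of $\lceil e^{L'n}\rceil$ points. The vectors $u-u_0$, for $u\in T'$, are nearly orthogonal to each other and to $u_0$. After discarding at most one of them, they have norm at least $\eta/4$.

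By Lemmas 6 and 1, in computing $Ed_G(\omega,T')^2$ we may replace $Gu$ by $Gu_0+\|u-u_0\|_2\,g_u$, with independent standard Gaussian vectors $g_u$. Fix $\gamma>0$. On the likely event that $[\omega-Gu_0]$ is bounded, each $u$ has residual at most $\gamma$ with conditional probability at least $e^{-Cn}$, where $C$ does not depend on $L'$.

Taking $L'>C$ gives $Ed_G(\omega,T')^2\le\gamma^2+o(1)$. Proposition 3(a) transfers this to $X$, and $\gamma$ was arbitrary.

**Step 3: penalties.** Normalize $\inf\rho=0$. Then
$$V_X=\inf_{s>0}\big\{d_X(\omega,\{\rho\le s\})^2+s\big\}.$$
W.h.p. only bounded $s$ matter, and a fixed finite grid of levels determines $V_X$ up to its mesh. Apply Steps 1 and 2 to each level set, and then Lemma 1. This proves Theorem 1. ∎

## 5 Recovery Bounds

In this section the design satisfies (P) or (I), and $n\gg\log p$.

### 5.1 The RE condition

**Corollary 1** *For every $A\subset S^{p-1}$,*
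$$\inf_{u\in A}\|Xu\|_2=E\inf_{u\in A}\|Gu\|_2+o_P(\sqrt n).$$
*For each $\epsilon>0$ there is $c>0$ such that, for large $p$, with probability at least $1-e^{-cn}$,*
$$\inf_{u\in A}\|Xu\|_2\ge(1-\epsilon)\sqrt n-w(A).$$

*Proof:* Apply Theorem 2 with $\omega=0$ and $\rho=0$. Gordon's theorem [10] gives $E\inf_A\|Gu\|_2\ge\sqrt n-1-w(A)$. The probability bound follows from $V_X\ge V_X^M$ and Lemma 1. ∎

Thus $(1+\epsilon)w(A)^2$ samples give the RE condition on the error set of any norm, provided $n\gg\log p$. For these designs, this answers the question left open in [18], with the Gaussian constant.

### 5.2 Estimation error for general norms

Let the noise be i.i.d. and independent of $X$, from a fixed centered law with variance $\sigma^2>0$ and finite fourth moment. Put
$$\mathcal K(\alpha,s)=\{u:\|u\|_2\le\alpha,\ \lambda_nR(\theta^*+u)\le s\}.$$
Where this set is nonempty, define
$$D(\alpha,s)=\sqrt{\alpha^2+\sigma^2}-\frac{w(\mathcal K(\alpha,s))}{\sqrt n},\qquad \mathcal A(\alpha,s)=\tfrac12D(\alpha,s)_+^2+s .$$

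**Corollary 2** *Suppose that $\mathcal A$ is minimized at $(\alpha_*,s_*)$, with $\alpha_*=O(1)$ and with $b=D(\alpha_*,s_*)$ bounded below by a positive constant. Then every solution of (2) satisfies $\|\hat\theta-\theta^*\|_2=\alpha_*+o_P(1)$.*

*Proof:* The width of $\mathcal K$ is concave in $(\alpha,s)$. So $(\alpha_*,s_*)$ also minimizes the convex function $bD+s$. We have $\mathcal A\ge bD+s-b^2/2$, and $\sqrt{\alpha^2+\sigma^2}$ is strongly convex on bounded intervals. Writing $\mathcal A_*$ for the minimum,
$$\mathcal A(\alpha,s)\ge\mathcal A_*+c(\alpha-\alpha_*)^2\qquad\text{for }\alpha\le\alpha_*+1. \tag{10}$$

The Gaussian min–max theorem [10, 20] compares $d_G(\omega,T)$ with $(\sqrt{\alpha^2+\sigma^2}-w(T)/\sqrt n)_+$, up to $o_P(1)$. This quantity is a lower bound if $\|u\|_2\ge\alpha$ on $T$. It is an upper bound if $T$ is convex and $\|u\|_2\le\alpha$ on $T$. By Theorem 2, both statements hold for $X$.

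The upper bound shows that the objective in (2) reaches $\mathcal A_*+o_P(1)$ on $\mathcal K(\alpha_*,s_*)$. Next, slice the ball of radius $\alpha_*+1$ finely by the values of $\|u\|_2$ and of the penalty. Only penalty values in $[\mathcal A_*-C,\mathcal A_*+1]$ matter, so boundedly many slices suffice.

The lower bound and (10) exclude every slice on which $\|u\|_2$ is bounded away from $\alpha_*$. Convexity of the objective then excludes the exterior of the ball. ∎

The prediction $\alpha_*$ involves Gaussian widths only. Under these hypotheses, sub-exponential tails cost neither a factor $\sqrt{\log p}$ nor a constant factor in the limiting error.

## 6 Examples

**The scale $\log p$ is optimal.** Let the entries be i.i.d. from any fixed non-Gaussian sub-exponential law. If (U) held with $N=o(\log p)$, then Lemma 4 applied to $\{e_1,\dots,e_p\}$ would force this law to be Gaussian.

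Gordon's bound itself fails at the critical scale. Take standardized Laplace entries, $A=\{e_1,\dots,e_p\}$ and $n\sim L\log p$. A squared entry has variance 5. By Cramér's theorem, $\min_j[Xe_j]$ converges to a limit of the form $1-\sqrt{5/(2L)}+o(L^{-1/2})$ as $L\to\infty$. For large $L$, this lies below Gordon's value $1-\sqrt{2/L}$.

**Tails and low-order moments are not enough.** Let $x\in\{\pm1\}^p$ have $r$-wise independent uniform coordinates, with $r=2\lceil\sqrt p\rceil$. The standard polynomial construction gives such a vector with at most $(2p)^r$ values.

This vector is sub-exponential. Its moments up to order $r$ match those of independent signs, and $|\langle x,u\rangle|\le\sqrt p$ for unit $u$ handles the higher ones. Its quadratic forms also have the same variances as for independent signs.

Let $1\ll n\ll\sqrt p/\log p$, and put $u=X^\top Xe_1/p$. Direct computation gives
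$$E\|u\|_2^2\le2n/p,\qquad E[X(e_1-u)]^2\le2n/p .$$
Choose $\delta$ with $n/p\ll\delta^2\ll1/(r\log p)$. Let $A$ consist of the normalized vectors $e_1-u$, over all possible values of $u$ with $\|u\|_2\le\delta$. Then $|A|\le(2p)^{rn}$, so
$$w(A)\le C\delta\sqrt{rn\log p}=o(\sqrt n).$$
Hence $d_G(0,A)\to1$, whereas $d_X(0,A)\to0$. So sub-exponential marginals alone do not imply Theorem 2. The example is in the spirit of the isotropic heavy-tailed construction in [9].

## 7 Conclusions

In any dimension, Gaussian universality of penalized least squares is equivalent to one statement about Gaussian widths in the null model. Designs with independent sub-exponential entries and log-concave designs satisfy it once $n\gg\log p$, and that scale cannot be improved.

The proof uses compactness, so it gives no explicit rate of convergence. It also uses the rotation invariance of the squared loss to absorb the few non-Gaussian directions. Explicit rates, and the corresponding theory for other losses, remain open.
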